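# Cascades of Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral Independence Criterion (SIC) and the trace condition each describe a single mechanism. We ask what they imply when several noise-free, invertible mechanisms act in turn, each satisfies the condition exactly for its own input, and only the two ends are observed. For stable filters and strictly positive spectra we give, for every $k$, a necessary and sufficient condition for a filter to be such a cascade of $k$ stages. For $n\times n$ matrices the same condition decides the question outside a window of width $n^{-1/2}$, and this order is optimal for $k\ge3$. In both settings the transitive closure of independence is exactly the entropy order of information geometric causal inference. Two filters suffice to make the SIC algorithm wrong by any margin. Finally, for a fixed input and independent rotation-invariant FIR stages of length $m\to\infty$, SIC has a sharp threshold at depth $\log m/(1-\gamma)$, where $\gamma$ is Euler's constant.

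## 1 INTRODUCTION

Suppose that a signal $X$ passes through several mechanisms, and that we record only $X$ and the final output $Y$. We are told that each stage satisfies SIC [1, 2]: its power gain is uncorrelated, across frequencies, with the spectrum of the signal it receives. What does this tell us about $X$ and $Y$?

Such situations are common. A seismic wave crosses several layers before it is measured. Two brain areas communicate through relays that carry no electrode. A convolutional generator is a product of layers, and [6] proposes to require spectral independence between them. Causation is transitive, so a postulate about direct causes ought to say something about indirect ones.

We determine what it says for noise-free invertible mechanisms and exactly known spectra. The answer is a hierarchy of conditions, one for each number of stages. The first is SIC itself. Their union is the entropy comparison of Information Geometric Causal Inference (IGCI) [4]. Thus IGCI is not only a consequence of SIC, as was known. It is everything that SIC implies when the number of stages is unknown.

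### 1.1 Outline

Section 2 fixes terminology and Section 3 reviews earlier work. Section 4 characterizes cascades of a given length, for filters and for matrices. Section 5 identifies the transitive closure and counts the stages needed to explain a pair of time series. Section 6 gives the consequences for the SIC algorithm and treats random cascades. Section 7 discusses limitations.

## 2 TERMINOLOGY AND PRELIMINARIES

This section sets up one notation for time series and for vectors.

### 2.1 Two linear settings

**Time series (S).** The input is a real weakly stationary process with summable autocovariance and strictly positive spectral density. A mechanism is a filter with a real summable impulse response and a nonvanishing transfer function. Put $\tau(F)=\int_{-1/2}^{1/2}F(\nu)\,d\nu$, and let $I$ be the constant function $1$.

A *state* is a strictly positive, even, 1-periodic function with absolutely summable Fourier coefficients and $\tau=1$. By the Wiener–Lévy theorem, its logarithm and its real powers also have absolutely summable coefficients. To $Y=h*X$ we associate the states
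$$P=S_{xx}/\tau(S_{xx}),\qquad Q=S_{yy}/\tau(S_{yy}).$$
A *bump* is a smooth, even, nonnegative function with $\tau=1$, supported near a pair of frequencies $\pm\nu$.

**Vectors (M).** The input lies in $\mathbb R^n$, $n\ge2$, and has covariance $\Sigma>0$. A mechanism is an invertible matrix $A$. Put $\tau=\operatorname{tr}/n$. A *state* is a real positive definite matrix with $\tau=1$. We let $P$ and $Q$ be the states proportional to $\Sigma$ and $\Sigma^{1/2}A^\top A\Sigma^{1/2}$. The latter matrix has the eigenvalues of the covariance of $Y=AX$.

In both settings write $\|F\|^2=\tau(FF^\top)$. The expressions of [1, 3] become
$$\Delta_{X\to Y}=-\log\tau(QP^{-1}),\qquad \Delta_{Y\to X}=-\log\tau(PQ^{-1}).$$
SIC in (S), and the trace condition in (M), both say that $\Delta_{X\to Y}=0$. The algorithm of [1] chooses the direction with the larger $\Delta$.

### 2.2 Cascades

**Definition 1.** A *$k$-cascade* is a factorization of a mechanism into $k$ mechanisms, each of which has $\Delta=0$ for the signal it receives. For states, write $P\rightsquigarrow Q$ if $\tau(QP^{-1})=1$. Write $P\rightsquigarrow_k Q$ if there is a chain $P=P_0\rightsquigarrow P_1\rightsquigarrow\dots\rightsquigarrow P_k=Q$.

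**Lemma 1.** A mechanism is a $k$-cascade for a given input if and only if $P\rightsquigarrow_kQ$. In (S), if the filter is causal, the stages can be chosen causal.

*Proof.* In (S), the normalized spectra along a cascade form a chain. Conversely, take a chain. For $j<k$, exponentiate the causal half of the Fourier series of $\log(P_j/P_{j-1})$. This gives a causal stable filter $h_j$ with causal stable inverse and $|\hat h_j|^2=P_j/P_{j-1}$. Let the last stage have transfer function $\hat h/(\hat h_1\cdots\hat h_{k-1})$.

In (M), put $B_j=A_j\cdots A_1\Sigma^{1/2}$ and let $P_j$ be the state proportional to $B_j^\top B_j$. The $j$-th signal has covariance $B_jB_j^\top$, and $A_j=B_jB_{j-1}^{-1}$. So the trace condition for $A_j$ is $P_{j-1}\rightsquigarrow P_j$. Conversely, given a chain, take $B_0=\Sigma^{1/2}$, $B_k=A\Sigma^{1/2}$, and $B_j=P_j^{1/2}$ otherwise. ∎

We always have $P\rightsquigarrow P$ and $I\rightsquigarrow Q$. In particular, a chain can always be lengthened.

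## 3 EARLIER WORK

The trace condition is due to Janzing, Hoyer and Schölkopf [3]. They showed that it makes anisotropy additive, so that anisotropy increases from cause to effect. The thesis [1] introduces SIC and proves the corresponding identity for Gaussian processes; see also [5, Theorem 1]. These results give the easy half of Theorem 4 below. We know of no earlier converse. For one rotation-invariant FIR filter, [1, 2] prove that $\Delta_{X\to Y}$ concentrates at zero, and [5] studies identifiability.

The closest work on composition is [6]. It uses spectral independence to choose among the factorizations of a convolution into two layers. It does not characterize the maps that admit such a factorization.

Several ideas come from other fields. Minimizing a cost over $k$ intermediate states is familiar from thermodynamic step processes [8] and chained divergences [9]. Geometric interpolation of spectra is studied in [10]. The characterization of accessibility by entropy follows the viewpoint of [11]. The truncation argument in Section 6.2 is the one used for the random energy model [12, 13].

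## 4 ICM FOR CASCADES

This section studies the postulate of independence of cause and mechanism (ICM) for a fixed number of stages. We begin with an example.

### 4.1 Example: two stages and three bands

Take spectra that are constant on three bands of widths $\frac1{50},\frac1{50},\frac{48}{50}$, or equivalently diagonal $50\times50$ matrices. Apply the power gains $(12,2,\frac34)$ and then $(\frac{27}2,\frac12,\frac34)$. Let the band powers be
$$(1,81,368)\ \longmapsto\ (12,162,276)\ \longmapsto\ (162,81,207).$$
Each gain has average one and preserves the total power $450$, so both stages satisfy SIC. The composite gain $(162,1,\frac9{16})$ has average $3.8$, while its reciprocal has average about $1.73$. Hence $\Delta_{X\to Y}<\Delta_{Y\to X}$, and the algorithm returns the wrong direction.

### 4.2 The cascade criterion

For the rest of Section 4 assume $P\ne I$ and $Q\ne P$. Put
$$U=P^{-1}-I,\qquad W_t=I+tU.$$
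Since $\tau(P)=1$, the values (or eigenvalues) of $U$ take both signs. So $J=\{t:W_t\ge0\}$ is a compact interval $[t_-,t_+]$, with $t_-<0$ and $t_+>1$. A state $R$ satisfies $P\rightsquigarrow R$ exactly when $\tau(RU)=0$, and then $\tau(RW_t)=1$ for all $t$.

**Definition 2 (Cascade criterion).**
$$\phi_k(t)=\tau\big[(Q^{1/2}W_tQ^{1/2})^{1/k}\big],\qquad \Phi_k=\max_{t\in J}\phi_k(t).$$

For time series this is the maximum of a concave function of one variable:
$$\Phi_k=\max_{t\in J}\int_{-1/2}^{1/2}\Big((1-t)\,Q+t\,\frac QP\Big)^{1/k}d\nu .$$
As $\phi_1(t)=1+t\,\tau(QU)$, the inequality $\Phi_1\le1$ is precisely SIC.

For $t$ in the interior of $J$, write
$$W=W_t,\qquad G=(W^{1/2}QW^{1/2})^{1/k},\qquad R_j=W^{-1/2}G^jW^{-1/2}.\tag{1}$$

**Lemma 2.**

(i) $R_k=Q$, and $\tau(G)=\tau(R_1W)=\tau(R_{j+1}R_j^{-1})=\phi_k(t)$.

(ii) $\tau(R_1U)=k\phi_k'(t)$.

(iii) The sequence $\tau(R_j)$ is convex. It is strictly convex unless $G=I$, and $G=I$ forces $Q\in\{I,P\}$.

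(iv) In (M), for $k\ge2$, the maximizer of $\phi_k$ is unique and interior.

*Proof.* Put $B=W^{1/2}Q^{1/2}$. Part (i) holds because $BB^\top$ and $B^\top B$ have the same spectrum. Differentiating gives
$$k\phi_k'(t)=\tau\big[Q^{1/2}(B^\top B)^{1/k-1}Q^{1/2}U\big].$$
Since $B(B^\top B)^{1/k-1}B^\top=G$, this is (ii).

The second difference of $\tau(R_j)$ is $\tau[W^{-1}G^j(I-G)^2]$, which is positive unless $G=I$. If $G=I$, then $Q=W_t^{-1}$. The strictly convex function $t\mapsto\tau(W_t^{-1})$ equals one only at $t=0$ and $t=1$. This proves (iii).

In (iv), uniqueness follows from strict concavity of $F\mapsto\tau(F^{1/k})$. If $t_*$ is an endpoint, then $W_{t_*}$ is singular and $W_{(1-u)t_*}=(1-u)W_{t_*}+uI$. By monotonicity of eigenvalues,
$$\phi_k((1-u)t_*)\ge(1-u)^{1/k}\phi_k(t_*)+n^{-1}\big(u\lambda_{\min}(Q)\big)^{1/k}.$$
This exceeds $\phi_k(t_*)$ for small $u>0$. ∎

The necessary condition is a form of Hölder's inequality. We prove it with a remainder term, which we will need later.

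**Lemma 3 (Necessity).** Suppose $P\rightsquigarrow_kQ$ with $k\ge2$. Then $\Phi_k\le1$ and $\phi_k(t_\pm)<1$. If $k\ge3$, then $\Phi_k<1$.

*Proof.* Fix an interior $t$. Put $M_0=I$ and $M_j=W^{1/2}P_jW^{1/2}$ for $1\le j\le k$. Then $M_k=G^k$ and $\tau(M_jM_{j-1}^{-1})=1$ for all $j$.

In (M), use an orthonormal basis in which $G$ is diagonal, and let $M_j=L_jL_j^\top$ be the Cholesky factorization. In (S), take $L_j=\sqrt{M_j}$. The factors $T_j=L_{j-1}^{-1}L_j$ are triangular with positive diagonal, and
$$\|T_j\|=1,\qquad T_1\cdots T_k=G^{k/2}.$$
Apply the arithmetic–geometric mean inequality to each diagonal entry, or at each frequency. It gives $\sum_j\tau(T_jG^{1/2})\ge k\tau(G)$. Therefore
$$\sum_{j=1}^k\|T_j-G^{1/2}\|^2\le k\big(1-\phi_k(t)\big).\tag{2}$$
By continuity, $\Phi_k\le1$.

In (M), the endpoint claim follows from Lemma 2(iv). In (S), inequality (2) also holds at the endpoints, with $T_1=\sqrt{W_tP_1}$ and $T_j=\sqrt{P_j/P_{j-1}}$ for $j\ge2$. There $T_1$ has a zero and $T_2$ has none, so the left side is positive.

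Finally, suppose $k\ge3$ and $\phi_k(t)=1$ at an interior point. By (2), all $T_j$ equal $G^{1/2}$. Hence $P_j=R_j$ for $j\ge1$, and $\tau(R_1)=\tau(R_2)=\tau(R_3)$. By Lemma 2(iii), $G=I$ and $P_1=Q=I$. Then $\tau(P^{-1})=1=\tau(P)$, which forces $P=I$, a contradiction. ∎

### 4.3 Constructing the hidden stages

We first show that all the equalities except the first can be relaxed.

**Lemma 4 (Removing slack).** Let $P_0,\dots,P_k$ be states with $P_0\rightsquigarrow P_1$ and $\tau(P_{j+1}P_j^{-1})\le1$ for $1\le j<k$. Then $P_0\rightsquigarrow_kP_k$.

*Proof.* Suppose that $P_{j-1}\rightsquigarrow P_j$ for some $j<k$. Choose $Z\ne0$ with
$$\tau(P_jZ)=0,\qquad \tau\big(P_j^{1/2}ZP_j^{1/2}P_{j-1}^{-1}\big)=0.$$
We take $Z$ among the cosine polynomials of degree at most two in (S), and among the symmetric matrices in (M). Both spaces have dimension at least three.

The first equation shows that $Z$ has a negative value or eigenvalue. So $I+sZ$ first becomes singular at some $s_0>0$. For $0\le s<s_0$, the state $P_j(s)=P_j^{1/2}(I+sZ)P_j^{1/2}$ still satisfies $P_{j-1}\rightsquigarrow P_j(s)$.

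As $s\uparrow s_0$ we have $\tau(P_{j+1}P_j(s)^{-1})\to\infty$. In (S) this follows from Fatou's lemma, since the reciprocal of a smooth nonnegative function with a zero is not integrable. So $P_j(s)\rightsquigarrow P_{j+1}$ for some $s$. Replace $P_j$ by $P_j(s)$ and continue with $j+1$. ∎

The path (1) is not a chain, because its intermediate points generally have too little power. We store the missing power in a narrow band, or in a single direction.

Say that $E\ge0$ has *size at most $\varepsilon$* if its support has measure at most $\varepsilon$ in (S), or if its rank is at most $\varepsilon n$ in (M). For such $E$, and for $R,R'>0$, $e>0$, $e'\ge0$,
$$\tau\big[(R'+e'E)(R+eE)^{-1}\big]\le\tau(R'R^{-1})+\varepsilon\,\frac{e'}e.\tag{3}$$
Indeed, $(R+eE)^{-1}\le R^{-1}$. Also $(R+eE)^{-1/2}\,eE\,(R+eE)^{-1/2}$ is at most $I$ and has size at most $\varepsilon$.

**Lemma 5 (Storing power).** Let $k\ge2$ and $0<\varepsilon<1$. Let $S_1,\dots,S_k=Q$ be positive multiples of states, such that $S_1$ is a state with $P\rightsquigarrow S_1$, and
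$$\tau(S_j)\le1,\qquad \tau(S_{j+1}S_j^{-1})\le1-\sqrt\varepsilon .$$
Suppose some $E\ge0$ of size at most $\varepsilon$, smooth and even in (S), has $\tau(E)=1$ and $\tau(EU)=0$. Then $P\rightsquigarrow_kQ$.

*Proof.* Put $\eta=\sqrt\varepsilon$. For $1\le j<k$ define the states
$$P_j=(1-\eta)S_j+e_jE,\qquad e_j=1-(1-\eta)\tau(S_j)\in[\eta,1].$$
Then $\tau(P_1U)=0$. By (3), $\tau(P_{j+1}P_j^{-1})\le1-\eta+\varepsilon/\eta=1$ for $j\le k-2$. Moreover $\tau(QP_{k-1}^{-1})\le(1-\eta)^{-1}\tau(QS_{k-1}^{-1})\le1$. Apply Lemma 4. ∎

In (S) such an $E$ exists for every $\varepsilon$: mix a bump on which $U>0$ with one on which $U<0$. In (M) we can take $\varepsilon=1/n$ and $E=nvv^\top$, where $v$ is a unit vector with $v^\top Uv=0$.

### 4.4 Cascades of filters

**Theorem 1 (Exact criterion).** In (S), let $P\ne I$ and $Q\ne P$.

(i) $P\rightsquigarrow_2Q$ if and only if $\Phi_2\le1$ and $\phi_2(t_\pm)<1$.

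(ii) For $k\ge3$, $P\rightsquigarrow_kQ$ if and only if $\Phi_k<1$.

*Proof.* Necessity is Lemma 3. For sufficiency write $\Phi=\Phi_k\le1$.

*Interior maximum.* Use (1) at the maximizer. Lemma 2 gives $\tau(R_1U)=0$, so $\tau(R_1)=\Phi$. By convexity, $\tau(R_j)\le1$ for $1\le j\le k$. Put $S_1=R_1/\Phi$ and $S_j=R_j$ for $j\ge2$. Then
$$P\rightsquigarrow S_1,\qquad \tau(S_j)\le1,\qquad \tau(S_{j+1}S_j^{-1})\le\Phi.\tag{4}$$
If $k=2$, Lemma 4 applies directly. If $\Phi<1$, Lemma 5 applies with small $\varepsilon$.

*Maximum at an endpoint $t_*$.* The hypotheses now give $\Phi<1$. Use (1) at an interior $t$ close to $t_*$. By concavity, $\tau(R_1U)=k\phi_k'(t)$ vanishes or has the sign of $t_*$, and it stays bounded as $t\to t_*$. Hence
$$\tau(R_1)=\phi_k(t)-t\,\tau(R_1U)\le\Phi,$$
and again $\tau(R_j)\le1$ for $1\le j\le k$.

Let $\psi$ be a bump at a zero of $W_{t_*}$, where $U=-1/t_*$. Then $\beta=-\tau(R_1U)/\tau(\psi U)$ is nonnegative and bounded, and $\tau[(R_1+\beta\psi)U]=0$. Consequently
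$$M:=\tau(R_1+\beta\psi)=\tau[(R_1+\beta\psi)W_t]=\phi_k(t)+\beta\,\tau(\psi W_t).$$
This tends to $\Phi<1$ as $t\to t_*$ and $\psi$ narrows. Once $M\le1$, the state $S_1=(R_1+\beta\psi)/M$ is at least $R_1$. So (4) holds with $S_j=R_j$ for $j\ge2$, and Lemma 5 applies. ∎

### 4.5 Cascades under the trace condition

A matrix cannot store power in less than one direction. This has a cost, which we now determine.

**Theorem 2 (Criterion in dimension $n$).** In (M), let $P\ne I$ and $Q\ne P$. Then $P\rightsquigarrow_2Q$ if and only if $\Phi_2\le1$. For $k\ge3$,
$$\Phi_k\le1-n^{-1/2}\quad\Longrightarrow\quad P\rightsquigarrow_kQ\quad\Longrightarrow\quad\Phi_k<1 .$$

*Proof.* Necessity is Lemma 3. The maximizer is interior, so (4) holds as before when $\Phi_k\le1$. Apply Lemma 4 for $k=2$, and Lemma 5 with $\varepsilon=1/n$ for $k\ge3$. ∎

This bound involves no condition numbers. Under uniform nondegeneracy we can locate the threshold inside the window. Evaluate (1) at the maximizer, and put
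$$w=\lambda_{\min}(W),\qquad d=1-\tau(R_2).$$

**Theorem 3 (Second-order threshold).** Fix $k\ge3$ and $K\ge2$. In (M), suppose that $Q\ne P$, that the eigenvalues of $P,Q,W$ lie in $[1/K,K]$, and that $\tau(U)\ge1/K$ and $d\ge1/K$. There is $C=C(k,K)$ such that
$$1-\Phi_k\ge\frac2k\sqrt{\frac{wd}n}+\frac C{n^{3/4}}\ \Longrightarrow\ P\rightsquigarrow_kQ\ \Longrightarrow\ 1-\Phi_k\ge\frac2k\sqrt{\frac{wd}n}-\frac C{n^{3/4}}.$$

*Proof.* Write $\Phi=\Phi_k$ and $D=k(1-\Phi)$. Implied constants depend only on $k$ and $K$. Enlarging $C$, we may assume that $n$ is large. The eigenvalues of $G$ and of the $R_j$ are bounded above and below, and $w,d\le1$.

*Necessity.* We may assume $D\le2n^{-1/2}$. In the proof of Lemma 3, write $T_j=G^{1/2}+V_j$. By (2), $\|V_1\|^2+\|V_2\|^2\le D$. Hence
$$1=\tau(P_2)^{1/2}=\|W^{-1/2}T_1T_2\|=\|W^{-1/2}(G+V_1V_2)\|+O(n^{-1/4}).$$
The operator norm is at most $\sqrt n\,\|\cdot\|$, so $\|V_1V_2\|\le\sqrt n\,D/2$. Also $|\tau(GW^{-1}V_1V_2)|=O(D)$ and $\|W^{-1/2}G\|^2=1-d$. Squaring gives
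$$1\le1-d+\frac{nD^2}{4w}+O(n^{-1/4}).$$
Thus $D\ge2\sqrt{wd/n}-O(n^{-3/4})$.

*Sufficiency.* By Theorem 2 we may assume $1-\Phi\le n^{-1/2}$. Let $v$ be a unit eigenvector of $W$ for the eigenvalue $w$. Put
$$E=nvv^\top,\qquad \eta=\sqrt{\frac d{wn}},\qquad N=\alpha I+(1-\alpha)P,\quad \alpha=\frac{v^\top Uv}{\tau(U)}.$$
The matrix $N$ is bounded in operator norm. It satisfies $\tau(N)=1$ and $\tau(NU)=\tau(EU)$, so $\tau(NW)=w$. For large $n$, the matrix $\tilde R=R_1/\Phi-\eta N$ is positive definite, and $P\rightsquigarrow P_1:=\tilde R+\eta E$. Expanding $\tilde R^{-1}$ and using $R_1^{-1}R_2R_1^{-1}=W$, we obtain
$$\tau(R_2\tilde R^{-1})=\Phi^2(1+\eta w)+O(1/n).$$

Put $b=kK$ and $\rho=\Phi/(1-b/n)$. The hypothesis gives $\rho\le1$ for large $n$. For $2\le j\le k$ let
$$P_j=\rho^{k-j}R_j+e_jE,\qquad e_j=1-\rho^{k-j}\tau(R_j).$$
Then $P_k=Q$. For $2\le j<k$, convexity gives $e_j\ge d(k-j)/(k-2)\ge1/b$. So by (3),
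$$\tau(P_{j+1}P_j^{-1})\le\Phi/\rho+b/n=1 .$$
For the remaining step, $e_2=d+O(n^{-1/2})$ and $\Phi^k=1-D+O(1/n)$. By (3) again,
$$\tau(P_2P_1^{-1})\le\Phi^k+\eta w+\frac d{n\eta}+O(1/n)=1-D+2\sqrt{\frac{wd}n}+O(1/n).$$
This is at most one when $C$ is large. Lemma 4 completes the proof. ∎

**Remark 1.** The order $n^{-1/2}$ in Theorem 2 is optimal for every $k\ge3$. Take $2\times2$ states with $I\ne P\rightsquigarrow Q_0\ne P$. Then $\Phi_k<1$ at $Q=Q_0$ by Lemma 3. At $Q=I$ we have $\Phi_k>1$, since $\phi_k(0)=1$ and $\phi_k'(0)>0$.

The segment from $Q_0$ to $I$ avoids $P$. Let $Q_*$ be its first point with $\Phi_k=1$. There $d>0$ by Lemma 2(iii), so the hypotheses of Theorem 3 hold near $Q_*$ with a fixed $K$. Tensoring with an identity matrix leaves $\Phi_k,w,d$ unchanged. In every large even dimension this gives pairs with $1-\Phi_k\ge cn^{-1/2}$ that admit no $k$-cascade.

## 5 CASCADES AND IGCI

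We now leave the number of stages free. Define the entropy of a state by $\mathcal H(P)=\tau(\log P)$. Up to a positive factor, $-\mathcal H$ is the divergence from white Gaussian noise that IGCI compares [1, 3, 5].

**Theorem 4 (Transitive closure).** In (S), and in (M) for every $n\ge2$, let $P\ne Q$. Then $P\rightsquigarrow_kQ$ for some $k$ if and only if $\mathcal H(Q)<\mathcal H(P)$.

*Proof.* If $P\rightsquigarrow R$, Jensen's inequality gives
$$\mathcal H(R)-\mathcal H(P)=\tau\log(P^{-1/2}RP^{-1/2})\le0,$$
with equality only for $R=P$.

Conversely, let $\delta=\mathcal H(P)-\mathcal H(Q)>0$. We may assume $P\ne I$, so that $\mathcal H(P)<0$. For $Z\neq0$ with $\tau(Z)=0$, the entropy of $e^{rZ}/\tau(e^{rZ})$ is $-\log\tau(e^{rZ})$. It decreases from $0$ to $-\infty$, with negative derivative for $r>0$.

Join $\log P-\mathcal H(P)I$ to $\log Q-\mathcal H(Q)I$ by a smooth path of such $Z$ within a two-dimensional space, avoiding zero. Choosing $r$ by the implicit function theorem, we obtain a smooth path of states $P(s)$ from $P$ to $Q$ with $\mathcal H(P(s))=\mathcal H(P)-s\delta$. Thus $\tau(P'(s)P(s)^{-1})=-\delta$. Uniformly in $s$,
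$$\tau\big(P(s+u)P(s)^{-1}\big)=1-u\delta+O(u^2).$$
Subdivide the path finely, begin with the trivial step $P\rightsquigarrow P$, and apply Lemma 4. ∎

So for any pair with different entropies, exactly one direction can be explained by a cascade. A decision rule that is correct on all cascades must agree with IGCI on every such pair.

For time series we can also count the stages. Let $\kappa(P,Q)$ be the least $k$ with $P\rightsquigarrow_kQ$.

**Theorem 5 (Number of stages).** In (S), suppose $\mathcal H(Q)<\mathcal H(P)$ and put $g=Q/P$. The equation $\tau(g^s)=1$ has a unique positive root $s_*$, and
$$\frac1{s_*}\le\kappa(P,Q)\le\frac1{s_*}+2 .$$

*Proof.* The function $\tau(g^s)$ is strictly convex, equals one at zero, and has negative derivative there. It tends to infinity because $g>1$ somewhere. This gives $s_*$. If $P\rightsquigarrow Q$, then $\kappa=s_*=1$.

Otherwise $P\ne I$, and Lemma 3 gives $\tau(g^{1/\kappa})=\phi_\kappa(1)\le1$. This is the lower bound. Next take $k=\lfloor1/s_*\rfloor+1$, so that $\tau(g^{1/k})<1$. Since $\tau(PW_t)=1$, Hölder's inequality gives, for all $t\in J$,
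$$\phi_{k+1}(t)=\tau\big[(PW_t\,g)^{1/(k+1)}\big]\le\tau(g^{1/k})^{k/(k+1)}<1 .$$
Theorem 1 yields $\kappa\le k+1$. ∎

For example, an AR(1) spectrum with coefficient $a$ has entropy $\log(1-a^2)$. It can be turned into one with coefficient $b\ne a$ exactly when $|b|>|a|$. For $a=0.5$ and $b=-0.51$ one computes $1/s_*\approx75.8$, so the shortest cascade has 76 or 77 stages.

The outlook of [1] suggests closer ties between SIC and the methods for nonlinear relations. One such tie is exact. Let $X$ have a positive continuous density $p$ on $[0,1]$, and let $Y=f(X)$ for an increasing $C^1$ diffeomorphism $f$ of $[0,1]$. Consider the postulate $\int f'p=1$. This is the variant of IGCI in [7], which uses the slope in place of its logarithm.

**Corollary 1 (Nonlinear cascades).** Let $P$ and $Q$ be the derivatives of the quantile functions of $X$ and $Y$, and let $\tau=\int_0^1$. Then Theorems 1, 4 and 5 hold for factorizations of $f$ into such diffeomorphisms, each satisfying this postulate for its own input. Here $\mathcal H$ is differential entropy.

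*Proof.* Substituting the quantile function of $X$ gives $\int f'p=\tau(Q/P)$ and $-\int p\log p=\tau(\log P)$. A chain of positive continuous functions $P_j$ defines quantile functions $q_j(u)=\int_0^uP_j$. The maps $q_j\circ q_{j-1}^{-1}$ then compose to $f$. Identify $[0,1]$ with the nonnegative frequencies. Apart from Lemma 1, the proofs work unchanged with continuous states. ∎

## 6 IDENTIFIABILITY RESULTS

This section returns to the SIC algorithm in setting (S). We first allow all cascades, and then draw the stages at random.

### 6.1 Arbitrary cascades

**Theorem 6 (Range of the spectral expressions).** Over all inputs and all 2-cascades with $Q\ne P$, the pair $(\Delta_{X\to Y},\Delta_{Y\to X})$ takes exactly the values
$$\{(a,b):\ b<0,\ a+b<0\}.$$
Longer cascades give no further values.

*Proof.* Put $g=Q/P$. For any cascade with $Q\ne P$, Theorem 4 and Jensen's inequality give $\tau(1/g)>1$. Cauchy–Schwarz gives $\tau(g)\tau(1/g)>1$. These are the two stated constraints.

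Conversely, given $(a,b)$, choose $c$ with $e^b<c<\min(1,e^{-a})$. Let $\psi_1,\psi_2$ be bumps with disjoint supports of measure at most $\varepsilon$. For $\alpha,\beta>0$ put
$$g=\frac{c+\alpha\psi_1}{1+c\beta\psi_2}.$$
Then $0\le c+\alpha-\tau(g)\le c\varepsilon$ and $0\le c^{-1}+\beta-\tau(1/g)\le\varepsilon/c$. Hence the continuous map
$$(\alpha,\beta)\mapsto\big(\alpha+e^{-a}-\tau(g),\ \beta+e^{-b}-\tau(1/g)\big)$$
sends the rectangle $(e^{-a}-c,\ e^{-b}-c^{-1})+[0,c\varepsilon]\times[0,\varepsilon/c]$ into itself. At a fixed point, $\tau(g)=e^{-a}$ and $\tau(1/g)=e^{-b}$. For small $\varepsilon$, the function $g$ takes values on both sides of one, and
$$\theta:=\tau(\sqrt g)\le\sqrt c+\sqrt{\alpha\varepsilon}<1 .$$

Now take $P=\varepsilon'+\lambda_1\chi_1+\lambda_2\chi_2$, where $\chi_1$ and $\chi_2$ are bumps at points with $g>1$ and $g<1$. When $\varepsilon'$ is small and the bumps are narrow, the equations $\tau(P)=\tau(Pg)=1$ have a positive solution $\lambda_1,\lambda_2$. In the limit, $\min P\to0$ and $\max P\to\infty$, so $J$ shrinks to $[0,1]$.

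Put $Q=Pg$. By Cauchy–Schwarz, $\tau(P\sqrt g)\le1$ and
$$\phi_2(t)^2\le\tau(\sqrt g)\,\tau(P\sqrt g\,W_t)=\theta\big[(1-t)\tau(P\sqrt g)+t\theta\big]\le\theta\big[1+\operatorname{dist}(t,[0,1])\big].$$
So $\Phi_2<1$ once $J$ is close enough to $[0,1]$, and Theorem 1 applies. ∎

Thus one hidden signal can make the backward direction satisfy SIC as accurately as we please, while the forward direction violates it as badly as we please.

### 6.2 Random cascades

Fix an input state $P$. Let the stages be independent FIR filters whose $m$ coefficients are uniform on a sphere, as in [1, Chapter 6]. Write $\Delta_j$ for the forward expression of stage $j$, and $Y$ for the output of stage $k=k(m)$. Put
$$\mu=1-\gamma,\qquad \sigma^2=\frac{\pi^2}6-1,\qquad x_m=\frac{\log m-\mu k}{\sigma\sqrt k},$$
and let $\mathsf N$ be the standard normal distribution function.

**Theorem 7 (Critical depth).** Let $m\to\infty$.

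(i) If $x_m\to+\infty$, then $\max_{j\le k}|\Delta_j|\to0$ and $\Delta_{X\to Y}\to0$ in probability.

(ii) If $x_m\to x\in\mathbb R$, then $\sum_{j\le k}\Delta_j\to\log\mathsf N(x)$ in probability.

(iii) If $k/\log m\to\lambda\in(1/\mu,\infty)$, there is $c=c(\lambda)>0$ such that $k^{-1}\sum_{j\le k}\Delta_j\le-c$ with probability tending to one.

*Proof.* By scale invariance we may take the coefficients to be independent $N(0,1/m)$. Let $g_j$ be the power gain of stage $j$. Put $\Pi_j=g_1\cdots g_j$ and $Z_j=\tau(P\Pi_j)$. Then $Z_j$ is a nonnegative martingale with $Z_0=1$, and
$$\Delta_j=\log(Z_j/Z_{j-1})-\log\tau(g_j).$$
In all three cases $k=O(\log m)$. Since $m\tau(g_j)$ is $\chi^2_m$, we have $\sum_j|\log\tau(g_j)|\to0$ in probability.

Centre the time index of each filter. Then $g_j$ is the sum of the squares of two independent Gaussian processes, the cosine and sine transforms of the coefficients. Their covariances are
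$$\tfrac12\big[F(\nu-\nu')\pm F(\nu+\nu')\big],\qquad F(u)=\frac{\sin\pi mu}{m\sin\pi u},\qquad |F(u)|\le\frac1{2m\operatorname{dist}(u,\mathbb Z)}.$$

*Parts (i) and (ii).* By evenness, consider only $\nu\ge0$. Frequencies outside $B=[m^{-1/2},\frac12-m^{-1/2}]$ contribute $O(m^{-1/2})$ to $\mathbb EZ_k$. On $B$, rescale all the Gaussian variables to variance $\frac12$. This changes $\Pi_k$ by a uniform factor $1+O(km^{-1/2})$. The result $\tilde\Pi(\nu)$ is, at each $\nu$, a product of $k$ independent standard exponential variables.

Let $f(\nu)=\tilde\Pi\,\mathbf 1\{\tilde\Pi\le L\}$ with $L=m/\log m$. Then $\mathbb Ef^2\le L$, and $f(\nu)$ is an even function of $2k$ independent Gaussian variables. Between $\nu$ and $\nu'$ in $B$, only corresponding variables are correlated. Their correlations are at most $r=\min\{1,C/(m|\nu-\nu'|)\}$ in modulus. The Hermite expansion of an even function has no linear term, so
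$$|\operatorname{Cov}(f(\nu),f(\nu'))|\le r^2L .$$
As $P$ is bounded, $\operatorname{Var}\int_BPf=O(L/m)\to0$.

Under the measure weighted by $\tilde\Pi(\nu)$, the variable $\log\tilde\Pi(\nu)$ is a sum of $k$ independent logarithms of Gamma(2) variables. These have mean $\mu$ and variance $\sigma^2$. Use Chebyshev's inequality in case (i) and the central limit theorem in case (ii). With $\mathsf N(+\infty)=1$, they give
$$\mathbb Ef\to\mathsf N(\lim x_m),\qquad \mathbb E\big[\tilde\Pi\,\mathbf 1\{L<\tilde\Pi\le m\log^3m\}\big]\to0 .$$

Larger values are absent with probability tending to one. Indeed, the composite filter has at most $km$ coefficients, so $\max\Pi_k\le km\,\tau(\Pi_k)$, while $\mathbb E\tau(\Pi_k)=1$. Hence $Z_k\to\mathsf N(\lim x_m)$ in probability. This proves (ii).

In case (i), $\mathbb E|Z_k-1|=2\mathbb E(1-Z_k)_+\to0$. Doob's inequality gives $\max_j|Z_j-1|\to0$, hence $\max_j|\Delta_j|\to0$. The same argument with $P=I$ gives $\tau(\Pi_k)\to1$. Therefore $\Delta_{X\to Y}=\log Z_k-\log\tau(\Pi_k)\to0$.

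*Part (iii).* At every frequency, $g_j$ has the law of $a\xi^2+(1-a)\xi'^2$ for some $a\in[0,1]$, with $\xi,\xi'$ independent standard normals. For $0<u<1$, its moment of order $1-u$ is concave in $a$ and symmetric about $\frac12$. So this moment is at most $\Gamma(2-u)$.

The integral $\tau(\Pi_k)$ equals the average of $\Pi_k$ over $km$ equally spaced frequencies. Subadditivity of $z\mapsto z^{1-u}$ then gives
$$\mathbb EZ_k^{1-u}\le(\max P)\,(km)^u\,\Gamma(2-u)^k .$$
Since $\log\Gamma(2-u)=-\mu u+O(u^2)$ and $1/\lambda<\mu$, a small fixed $u$ makes this exponentially small in $k$. Markov's inequality gives $\log Z_k\le-2ck$ with probability tending to one, for some $c>0$. This proves (iii). ∎

## 7 DISCUSSION AND OUTLOOK

We have determined what stagewise spectral independence implies for the two ends of a cascade. With $k$ stages it implies the criterion of Theorem 1, and with an unknown number it implies only that entropy decreases. Theorem 5 turns the two observed spectra into a lower bound on the number of stages, attained to within two. For jointly independent random FIR stages, SIC does hold from end to end at depths below about $2.37\log m$. At larger multiples of $\log m$ it fails for individual stages.

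Theorems 1–6 concern the logical content of the postulates. The stages we construct satisfy them exactly, but they may have narrow peaks and are not claimed to be typical. The lower bound on the number of stages tolerates approximate independence: if every stage has $\Delta_j\ge-\varepsilon$, Hölder's inequality gives $\tau[(Q/P)^{1/k}]\le e^{\varepsilon}$.

### 7.1 Outlook

We have not treated noise between the stages, errors of spectral estimation, or stages of bounded order in Theorem 1. It would also be useful to find the $k$-stage criterion for the original IGCI postulate, which uses the logarithm of the slope.
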